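\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{nosep}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cK}{\mathcal K}
\newcommand{\prox}{\operatorname{Prox}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{\bfseries Lower bounds on the number of linear solves\\ for the nonsmooth trust-region subproblem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the minimization of a quadratic plus a convex regularizer over a ball of radius $\Delta$ in $\RR^d$. The solver knows the regularizer, but accesses the Hessian $H$, with $\|H\|\le L$, only through products and exact linear solves with $H+D$, for symmetric matrices $D$ and on subspaces of its choice. This covers semismooth Newton, active-set and interior-point steps. For deterministic solvers making $N$ solves in dimension at least of order $N^3\log^4N$, we prove two lower bounds: an objective error of order $L\Delta^2/(N\log N)^2$ for convex models with a suitably weighted $\ell_1$ regularizer, and a stationarity error of order $L\Delta/\sqrt{N\log N}$ for nonconvex models with suitable bound constraints. Up to logarithms, accelerated and plain proximal gradient methods attain these rates without solving any linear system. The construction also shows that the known $O(d^{1/3})$ bound on the number of weighted least-squares solves for constant-factor $\ell_1$ minimization is optimal, up to logarithms, among deterministic black-box methods. Finally, randomized solvers that use $D\succeq0$ need $d^{\Omega(1)}$ solves to obtain a fixed fraction of the optimal decrease of a convex $\ell_1$-regularized model.
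\end{abstract}

\section{Introduction}

A trust-region method for the sum of a smooth function and a convex regularizer computes each step by approximately solving
\begin{align}\label{eq:trs}
 m^*:=\min_{p\in\RR^d}\ m(p):=g^\top p+\tfrac12p^\top Hp+h(p)\quad\text{s.t.}\quad\|p\|\le\Delta .
\end{align}
Here $H$ is symmetric and $h$ is proper, lower semicontinuous and convex. We have moved the current iterate to the origin and set $h(0)=0$.

When $h\equiv0$ there are two classical kinds of solver \cite{CGT}. Krylov methods only multiply by $H$. On convex models with $\|H\|\le L$, their worst-case error after $N$ products is of order $L\Delta^2/N^2$. Methods such as that of Mor\'e and Sorensen \cite{MS} solve linear systems with shifts of $H$, and $N$ such solves suffice for an error of order $2^{-N}L\Delta^2$.

For nonsmooth $h$, the projected proximal gradient method of Dao, Phan and Roberts \cite{DPR} and the spectral proximal gradient method of Baraldi and Kouri \cite{BK2} are of the first kind. Semismooth Newton, active-set, interior-point and reweighted least-squares methods are of the second kind. Each of their steps replaces $h$ by a quadratic or by equality constraints, and solves the resulting linear system. It is natural to ask whether some rule for choosing these systems recovers the exponential advantage of the smooth case.

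We show that no such rule exists in high dimension, as long as $H$ is accessed only through products and solves. For deterministic methods, the worst-case advantage of linear solves over products is at most logarithmic.

\subsection{Existing Works}

Trust-region methods based on \eqref{eq:trs} are analyzed in \cite{ABO,BK1,DPR}, and a semismooth Newton approach is developed in \cite{OM}. Lower bounds for quadratic problems accessed through products go back to \cite{NY}. They were extended to the smooth trust-region subproblem in \cite{CD}. Lower bounds with gradient and proximity oracles include \cite{WS,JDR} for convex problems and \cite{Barrier} for nonconvex composite and constrained problems. In those works, a proximity oracle uses a multiple of the Euclidean metric. Our solvers may change the metric and the active constraints arbitrarily at every step, and they are given $h$ explicitly.

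For the number of linear solves, the standard upper bounds grow with the dimension. Interior-point methods take $O(\sqrt d\log(1/\epsilon))$ steps \cite{NN}. Following work on maximum flow \cite{CKMST} and its extension in \cite{CMMP}, Ene and Vladu \cite{EV} showed that $O(d^{1/3})$ weighted least-squares solves minimize the $\ell_1$ norm over an affine set to within any fixed factor greater than one. Lower bounds such as \cite{TY,ABGJ} concern particular families of interior-point methods. We are not aware of an earlier polynomial lower bound that covers every method built on such solves.

Our proofs use several known ideas. We reveal a hard instance gradually, as in \cite{NY}, and build it around a chain of variables, as in \cite{Nes}. We also add competing routes that mislead a least-squares solver, in the spirit of the hard example for electrical flows in \cite{CKMST}. Gaussian noise was used to hide planted vectors from randomized product queries in \cite{SER}. The main new ingredients are Lemmas~\ref{lem:block} and~\ref{lem:solve}, which limit what one exact solve can reveal.

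\subsection{Contributions}

Our results concern solvers that access $H$ as in Assumption~\ref{ass:oracle}, with no restriction on their other computations.

Firstly, we determine the worst-case complexity of deterministic solvers up to logarithms, in every dimension $d\ge CN^3\log^4(2N)$. For convex models with $h=\lambda\|\cdot\|_1$ and a suitable $\lambda$, no solver making $N$ solves can guarantee a fixed fraction of the optimal decrease. Its worst-case error is at least $cL\Delta^2/(N\log 2N)^2$ (Theorem~\ref{thm:convex}). For nonconvex models with a suitable box constraint, its worst-case stationarity measure is at least $cL\Delta/\sqrt{N\log 2N}$ (Theorem~\ref{thm:nonconvex}). Both bounds remain valid with $s$ right-hand sides per solve, in dimension $s$ times larger. The same construction gives a lower bound of order $d^{1/3}/\log^{4/3}d$ for deterministic constant-factor $\ell_1$ minimization by least-squares solves (Corollary~\ref{cor:l1}), which matches \cite{EV} up to the logarithm.

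Secondly, we show that randomization does not remove the polynomial cost. A randomized solver whose added quadratics are convex needs $d^{\Omega(1)}$ solves, even in exact arithmetic, to obtain a fixed fraction of the optimal decrease of a convex $\ell_1$-regularized model (Theorem~\ref{thm:random}). The exponent in this result is small, and we do not claim that it is sharp.

These are bounds on oracle calls. They do not apply to methods that read the entries of $H$, and they are not bounds on running time.

\subsection{Organization and Notation}

Section~\ref{sec:prelim} defines the oracle and recalls the relevant upper bounds. Sections~\ref{sec:det} and~\ref{sec:rand} treat deterministic and randomized solvers, respectively.

The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. We write $e_i$ for the coordinate vectors, $\mathbf 1$ for the vector of ones, $P_V$ for the orthogonal projector onto a subspace $V$, and $P_v^\perp$ for the projector onto the orthogonal complement of a vector $v$.

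\section{Preliminaries}\label{sec:prelim}

Let the columns of $Q$ be an orthonormal basis of a subspace $\cS$. A symmetric matrix $K$ is \emph{nonsingular on $\cS$} if $Q^\top KQ$ is invertible. We then write $K_\cS^{-1}:=Q(Q^\top KQ)^{-1}Q^\top$. Every $K$ is nonsingular on $\{0\}$, with $K_{\{0\}}^{-1}=0$.

\begin{assumption}\label{ass:oracle}
The solver is given $g$, $h$, $\Delta$ and a bound $L\ge\|H\|$. It learns about $H$ only through adaptively chosen \emph{queries}. A query consists of a subspace $\cS$, a symmetric matrix $D$ and vectors $\bar u,v$. The answer is a pair $(u,Hu)$ with
\begin{align}\label{eq:query}
 u\in\bar u+\cS,\qquad (H+D)u-v\perp\cS .
\end{align}
If $H+D$ is singular on $\cS$, the oracle may either return a solution or report singularity. A query \emph{with $s$ right-hand sides} contains $s$ pairs $(\bar u,v)$ for the same $(\cS,D)$. The solver ends by returning a point $p$ with $\|p\|\le\Delta$.
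\end{assumption}

Singularity cannot occur if $H\succ0$ and $D\succeq0$. A query then minimizes $\frac12u^\top Hu$ plus any convex quadratic over any affine set.

\begin{example}
Taking $\cS=\{0\}$ gives the product $H\bar u$. Taking $\cS=\RR^d$ gives shifted solves, and also the steps of barrier and reweighted least-squares methods. Active-set steps use a coordinate subspace $\cS$. A semismooth Newton system $(I-J+\gamma JH)u=b$, with $\gamma>0$ and $0\preceq J\preceq I$, is a query in which $\cS$ is the range of $J$.
\end{example}

We repeatedly need the effect of a low-rank change in the Hessian. By the \emph{solution for $K$}, we mean the solution of \eqref{eq:query} with $K$ in place of $H+D$.

\begin{proposition}\label{p:update}
Let $K$ be nonsingular on $\cS$, with solution $u_0$, and let the rows of $A$ be orthogonal to a subspace $U$. Set
\begin{align}\label{eq:Rq}
 R:=P_{U^\perp}K_\cS^{-1}P_{U^\perp},\qquad q_0:=P_{U^\perp}u_0 ,
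\end{align}
and consider the following equations in $(q,r)$:
\begin{align}\label{eq:reduced}
 q=q_0-RA^\top r,\qquad Aq=\sigma r .
\end{align}
For $\sigma=\pm1$, the solutions for $K+\sigma A^\top A$ are the vectors $u=u_0-K_\cS^{-1}A^\top r$ with $(q,r)$ satisfying \eqref{eq:reduced}, and then $q=P_{U^\perp}u$. For $\sigma=0$ and $K\succ0$, the same formulas describe the minimizer of $\frac12u^\top Ku-v^\top u$ over $\{u\in\bar u+\cS:Au=0\}$, if this set is nonempty.
\end{proposition}
\begin{proof}
Take $r=\sigma Au$ if $\sigma=\pm1$, and let $r$ be a Lagrange multiplier if $\sigma=0$. Then use $A=AP_{U^\perp}$.
\end{proof}

Let $\iota$ be the indicator function of the ball in \eqref{eq:trs}. For nonconvex models we use the stationarity measure
\begin{align*}
 \pi(p):=L\|p-p^+\|,\qquad p^+:=\prox_{(h+\iota)/L}\bigl(p-(g+Hp)/L\bigr).
\end{align*}
The optimality condition for $p^+$ gives
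\begin{align}\label{eq:resid}
 \operatorname{dist}\bigl(0,\,g+Hp^++\partial(h+\iota)(p^+)\bigr)\le2\pi(p).
\end{align}
The following standard bounds are our points of comparison.

\begin{proposition}\label{p:upper}
Let $\|H\|\le L$ and $N\ge1$.
\begin{enumerate}[(i)]
\item If $H\succeq0$ and $h\equiv0$, then $N$ queries suffice for $m(p)-m^*\le2^{1-N}L\Delta^2$.
\item If $H\succeq0$, then $N$ products suffice for $m(p)-m^*\le2L\Delta^2/N^2$.
\item In general, $N$ products suffice for $\pi(p)\le L\Delta\sqrt{2/N}$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) We may assume $g\ne0$. The optimal multiplier $t^*\ge0$ lies between $\|g\|/\Delta-L$ and $\|g\|/\Delta$. For $t>0$, the point $p(t)=-(H+tI)^{-1}g$ is feasible if and only if $t\ge t^*$. In that case $\|p(t)\|\ge t^*\Delta/t$, so
$m(p(t))-m^*\le\frac t2(\Delta^2-\|p(t)\|^2)\le(t-t^*)\Delta^2$. Now use bisection on $t$.

(ii) Apply FISTA \cite{BT} with regularizer $h+\iota$.

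(iii) Set $p_0=0$ and $p_{j+1}=p_j^+$. The descent lemma gives $m(p_1)-m^*\le L\Delta^2$ and $m(p_j)-m(p_{j+1})\ge\pi(p_j)^2/(2L)$. Sum over $j=1,\dots,N$.
\end{proof}

\section{Deterministic Solvers and Worst-Case Complexity}\label{sec:det}

Our hard Hessians have the form $\pm B^\top B$, up to a small perturbation. Each row of $B$ couples two consecutive \emph{links} $f_{j-1}$ and $f_j$, which are close to coordinate vectors. It also contains an \emph{absorber} $z_j$, whose Euclidean norm is bounded and whose entries are all small. The regularizer makes absorbers expensive, so good steps must follow the links. A linear solve does use the absorbers, and its solution therefore decays geometrically along the chain.

\subsection{Main Construction}

We first show that such decay can be arranged for every query.

\begin{lemma}\label{lem:block}
Let $R\in\RR^{d\times d}$ be symmetric, $V\subseteq\RR^d$ a subspace, $f_0\in\RR^d$, $\sigma\in\{-1,0,1\}$ and $\omega=\pm1$. Let $\ell\ge1$ and $\mathcal I\subseteq\{1,\dots,d\}$ satisfy $|\mathcal I|+\ell\le d/4$. Using finitely many random signs, one can choose mutually orthogonal vectors $f_1,\dots,f_\ell,z_1,\dots,z_\ell\in V^\perp$ and distinct indices $i_1,\dots,i_\ell\notin\mathcal I$ with the following properties. Here $A$ is the matrix with rows $f_j+\omega f_{j-1}+z_j$, $j=1,\dots,\ell$.
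\begin{enumerate}[(i)]
\item $\|f_j\|\le1$, $\|z_j\|\le18$ and $\|f_j-e_{i_j}\|^2\le4(\dim V+6\ell)/d$.
\item $\EE\exp\bigl(t\,e_i^\top(z_1+\dots+z_j)\bigr)\le\exp(80\ell t^2/d)$ for all $i$, $j$ and $t\in\RR$.
\item If $q_0\in V$, then every solution of \eqref{eq:reduced} satisfies $|f_\ell^\top q|\le2^{2-\ell}\|q\|$.
\item If $\sigma\ne0$ and $\sigma+f_0^\top Rf_0\ne0$, then \eqref{eq:reduced} is solvable for every $q_0$.
\end{enumerate}
Properties (i), (iii) and (iv) hold for every outcome of the signs.
\end{lemma}
\begin{proof}
Let $W_1$ be the orthogonal complement of $V+\RR Rf_0$, and let $R_1$ be the compression of $R$ to $W_1$. Obtain $W_2$ from $W_1$ by removing the eigenvectors of the $\ell$ largest positive eigenvalues and the $\ell$ most negative eigenvalues of $R_1$. If there are fewer than $\ell$ of a given sign, remove all of that sign. For each sign, sum the absolute values of the remaining eigenvalues. Let $\Theta$ be the larger sum, and set $\tau:=8\Theta/d$.

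\emph{Absorbers.} Consider all eigenvalues of $R_1$, including the removed ones, that have the sign attaining $\Theta$. Let $\beta_1\ge\beta_2\ge\dots>0$ be their absolute values and $b_1,b_2,\dots$ orthonormal eigenvectors. With independent uniform signs $\varepsilon_l$, define
\begin{align*}
 \hat z_j:=\sqrt{80\ell/d}\sum_{l\equiv j\ (\mathrm{mod}\ \ell)}\varepsilon_lb_l,\qquad \hat\zeta_j:=\hat z_j^\top R\hat z_j .
\end{align*}
The number $\hat\zeta_j$ does not depend on the signs. Since the $\beta_l$ are non-increasing, each residue class has sum at least $\Theta/\ell$. Hence $|\hat\zeta_j|\ge10\tau$.

Set $\sigma_1:=\sigma+f_0^\top Rf_0$, and $\sigma_j:=\sigma$ for $j\ge2$. Choose $t_j\in\{1,2\}$, independently of the signs, with $|\sigma_j+t_j\hat\zeta_j|\ge|\hat\zeta_j|/2$. Then $z_j:=\sqrt{t_j}\,\hat z_j$ and $\zeta_j:=z_j^\top Rz_j$ satisfy
\begin{align}\label{eq:zeta}
 |\zeta_j|\ge10\tau,\qquad|\sigma_j+\zeta_j|\ge5\tau .
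\end{align}
We have $\|z_j\|^2\le160\ell\lceil d/\ell\rceil/d\le320$. Each coordinate of $z_1+\dots+z_j$ is a linear combination of the signs whose squared coefficients sum to at most $160\ell/d$. This proves (ii).

\emph{Links.} Suppose $f_1,\dots,f_{j-1}$ have been chosen. Let $P$ project onto the vectors in $W_2$ that are orthogonal to $z_l,Rz_l$ for all $l$, and to $f_l,Rf_l$ for $1\le l<j$. Then
\begin{align*}
 \sum_i\|e_i-Pe_i\|^2\le\dim V+6\ell,\qquad
 \sum_i|e_i^\top PRPe_i|\le\tr(P|R_1|P)\le2\Theta .
\end{align*}
By Markov's inequality, each of the two conditions
\begin{align*}
 \|e_i-Pe_i\|^2\le4(\dim V+6\ell)/d,\qquad|e_i^\top PRPe_i|\le\tau
\end{align*}
fails for at most $d/4$ indices. Choose an unused index $i_j\notin\mathcal I$ satisfying both, and set $f_j:=Pe_{i_j}$ and $\rho_j:=f_j^\top Rf_j$. This proves (i), and $|\rho_j|\le\tau$.

\emph{Decay.} The vectors $f_0,\dots,f_\ell,z_1,\dots,z_\ell$ are pairwise orthogonal for the bilinear form defined by $R$. Eliminating $q$ from \eqref{eq:reduced} gives
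\begin{align*}
 (\sigma I+ARA^\top)r=Aq_0 .
\end{align*}
This matrix is tridiagonal, with off-diagonal entries $\omega\rho_j$. Its first diagonal entry is $\sigma_1+\zeta_1+\rho_1$, and its other diagonal entries are $\sigma_j+\zeta_j+\rho_{j-1}+\rho_j$. By \eqref{eq:zeta}, all diagonal entries have absolute value at least $3\tau$.

If $\tau>0$, the matrix is strictly diagonally dominant. If $\tau=0$, it is diagonal with entries $\sigma_j+\zeta_j$. By the choice of $t_j$, these are nonzero whenever $\sigma_j\neq0$. This proves (iv).

Now let $q_0\in V$. Then
\begin{align}\label{eq:ends}
 f_\ell^\top q=-\rho_\ell r_\ell,\qquad z_1^\top q=-\zeta_1r_1 .
\end{align}
So (iii) is immediate if $\tau=0$. Suppose $\tau>0$. Since $(Aq_0)_j=0$ for $j\ge2$, we have $3|r_j|\le|r_{j-1}|+|r_{j+1}|$ for these $j$, where $r_{\ell+1}:=0$. Backward induction gives $|r_j|\le|r_{j-1}|/2$. By \eqref{eq:zeta} and \eqref{eq:ends},
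\[
 |f_\ell^\top q|\le2^{1-\ell}\tau|r_1|\le2^{1-\ell}|z_1^\top q|/10\le2^{2-\ell}\|q\|.\qedhere
\]
\end{proof}

We now apply the lemma once for each query. To cover $\ell_1$ minimization at the same time, we let $\sigma=0$ denote a second oracle. It returns the minimizer of a given strictly convex quadratic over the unknown affine set $\{u:u_1=1,\ Bu=0\}$. For this oracle we take $s=1$.

\begin{proposition}\label{p:adversary}
For every $\nu\in(0,1)$ there is a constant $C$ with the following property. Given $N\ge1$, there is an integer $T$ with $3\le T\le CN\log(2N)$ for which the statement below holds.

Let $s\ge1$, $d\ge CsN^3\log^4(2N)$, $\epsilon>0$, $\sigma\in\{-1,0,1\}$ and $\omega=\pm1$. Fix a deterministic solver making $N$ queries with $s$ right-hand sides each. Then there are matrices $0\prec E\preceq\epsilon I$ and $B\in\RR^{T\times d}$, distinct indices $i_0=1,i_1,\dots,i_T$, and vectors $f_0=e_1,f_1,\dots,f_T,z_1,\dots,z_T$ such that, for $j=1,\dots,T$:
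\begin{enumerate}[(i)]
\item $\|B\|\le21$, and row $a_j$ of $B$ satisfies $\|a_j-f_j-\omega f_{j-1}-z_j\|\le\nu/T^2$;
\item $\|f_j\|\le1$ and $\|f_j-e_{i_j}\|\le\nu/T$;
\item $\|z_1+\dots+z_j\|_\infty\le\nu/T$;
\item with valid answers for $H=E+\sigma B^\top B$, or for the affine set if $\sigma=0$, the solver returns a point $p$ with $f_T^\top p=0$.
\end{enumerate}
\end{proposition}
\begin{proof}
Choose $\ell\ge2$ of order $\log(2N)$ so that $T:=N\ell+1$ satisfies $2^{2-\ell}\le\nu/T^2$. For $C$ large enough, the condition on $d$ gives
\begin{align}\label{eq:dim}
 T+1\le d/4,\qquad\sqrt{40sT/d}\le\nu/T,\qquad26\sqrt{T\log(d)/d}\le\nu/T .
\end{align}

Start with no rows, the single link $f_0=e_1$, and $E=\epsilon I/2$. Let $U$ be the span of the vectors $u$ returned so far. We only append rows orthogonal to $U$, and we only add to $E$ symmetric matrices that vanish on $U$. Hence all earlier answers remain valid. We also maintain the invariant
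\begin{align}\label{eq:invariant}
 \|P_Uf\|\le2^{2-\ell}\quad\text{for the most recent link }f .
\end{align}

Consider a new query, and set $\tilde f:=P_{U^\perp}f$. Suppose first that $\sigma=\pm1$, and let $K$ be the current Hessian plus $D$. For symmetric $E'$ vanishing on $U$, the determinant of $K+E'$ on $\cS$ is a polynomial in $E'$. If this polynomial is identically zero, we report singularity, which remains correct after all later changes. In that case we set $R=0$ and $q_0=0$ below.

Otherwise, the corresponding polynomial for $K+\sigma\tilde f\tilde f^\top$ is also nonzero, being a translate of the first. We choose $0\preceq E'\preceq\epsilon I/(2N)$ at which neither vanishes, and add it to $E$ and $K$. Define $R$ and one vector $q_0$ per right-hand side by \eqref{eq:Rq}. The matrix determinant lemma gives $\sigma+\tilde f^\top R\tilde f\ne0$.

If $\sigma=0$, we use \eqref{eq:Rq} directly. Here $K$ is the Hessian of the submitted quadratic and $\bar u+\cS$ is the current affine set.

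Let $V$ be spanned by $U$, the vectors $q_0$, and all earlier links and absorbers. Apply Lemma~\ref{lem:block} with $\tilde f$ as its first vector, with $\mathcal I$ the indices already used, and with fresh signs. Append the resulting $\ell$ rows, which are orthogonal to $U$. Unless singularity was reported, answer the query using Proposition~\ref{p:update}. For $\sigma=\pm1$, an answer exists by Lemma~\ref{lem:block}(iv). For $\sigma=0$, the affine set remains nonempty, because each new link is nonzero and orthogonal to $e_1$ and to all earlier rows.

The new space $U$ is the orthogonal sum of the old one and the span of the resulting vectors $q$. The last link is orthogonal to the old space. By linearity, Lemma~\ref{lem:block}(iii) applies to every vector in the span of the $q$. This restores \eqref{eq:invariant}.

After the solver returns $p$, add $p$ to $V$ and append one more row by applying the lemma with $\ell=1$ and $R=0$. This gives (iv).

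Throughout, $\dim V+6\ell\le10sT$, so (ii) follows from \eqref{eq:dim}. The estimate on the rows in (i) follows from \eqref{eq:invariant}. Since the links and absorbers are mutually orthogonal, $\|B\|\le2+18+1$.

Finally, apply Lemma~\ref{lem:block}(ii) conditionally in each round. For every $i$ and $j$, this gives
\[
 \Pr\bigl(|e_i^\top(z_1+\dots+z_j)|>x\bigr)\le2\exp\bigl(-x^2d/(320T)\bigr).
\]
Take $x=26\sqrt{T\log(d)/d}$. By \eqref{eq:dim} and a union bound over the $dT\le d^2/4$ pairs $(i,j)$, property (iii) holds with probability at least $1/2$. Fix signs for which it holds.
\end{proof}

\subsection{Worst-Case Complexity}

For $\omega=-1$, the rows of $B$ telescope.

\begin{lemma}\label{lem:telescope}
Let $\omega=-1$ and $\nu\le1/12$ in Proposition~\ref{p:adversary}. Then there is a vector $\bar x$ with
\begin{align*}
 \bar x_1=1,\qquad B\bar x=0,\qquad\|\bar x\|_1\le3T,\qquad\|\bar x\|\le3\sqrt T ,
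\end{align*}
while the returned point satisfies
\begin{align}\label{eq:output}
 p_1\le\sqrt T\,\|Bp\|+\frac{2\nu}T\|p\|_1 .
\end{align}
\end{lemma}
\begin{proof}
For $j=0,\dots,T$, set $c_j:=e_1+a_1+\dots+a_j$. Then $\|c_j-f_j\|_\infty\le2\nu/T$ and $\|c_j-e_{i_j}\|_\infty\le3\nu/T$. Hence the matrix $(c_j^\top e_{i_k})_{j,k=0}^T$ differs from the identity by at most $6\nu\le1/2$ in the maximum row-sum norm. So there is $\bar x$, supported on $\{i_0,\dots,i_T\}$, with $\|\bar x\|_\infty\le2$ and $c_j^\top\bar x=1$ for all $j$. It has the stated properties.

Since $f_T^\top p=0$, we have $p_1+\mathbf 1^\top Bp=(c_T-f_T)^\top p\le2\nu\|p\|_1/T$. This gives \eqref{eq:output}.
\end{proof}

We can now state our main result for convex models.

\begin{theorem}\label{thm:convex}
There are absolute constants $c,C>0$ with the following property. Let $L,\Delta>0$, $\theta\in(0,1)$, $N,s\ge1$ and $d\ge CsN^3\log^4(2N)$. Then there are $g\in\RR^d$ and $\lambda>0$ such that the following holds for $h=\lambda\|\cdot\|_1$. For every deterministic solver satisfying Assumption~\ref{ass:oracle} and making at most $N$ queries with $s$ right-hand sides each, there is a matrix $0\prec H\preceq LI$ for which the returned point satisfies
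\begin{align*}
 m(0)-m(p)\le\theta\,(m(0)-m^*),\qquad\text{while}\qquad m(0)-m^*\ge\frac{c\,\theta L\Delta^2}{(N\log2N)^2}.
\end{align*}
\end{theorem}
\begin{proof}
Rescaling the variables and the objective turns queries into queries. It therefore suffices to treat one pair $(L,\Delta)$. Use Proposition~\ref{p:adversary} with $\sigma=1$, $\omega=-1$ and $\nu=1/24$, and set
\begin{align*}
 g=-e_1,\qquad\lambda=2\nu/T,\qquad t=T/\theta,\qquad\Delta=3t\sqrt T,\qquad L=450 .
\end{align*}
Take $\epsilon\le\min\{1,t/(2\Delta^2)\}$. Then $0\prec H\preceq LI$. By \eqref{eq:output},
\[
 m(p)\ge-\sqrt T\,\|Bp\|+\tfrac12\|Bp\|^2\ge-T/2 .
\]
The point $t\bar x$ is feasible, and $m(t\bar x)\le-t+6\nu t+\epsilon\Delta^2/2\le-t/2$. Therefore
\[
 m(0)-m^*\ge\frac T{2\theta}=\frac{\theta L\Delta^2}{8100\,T^2},
\]
and both claims follow.
\end{proof}

Taking $\theta=1/2$ gives an error of order at least $L\Delta^2/(N\log2N)^2$. This matches Proposition~\ref{p:upper}(ii) up to the logarithm, and rules out a dimension-independent analogue of Proposition~\ref{p:upper}(i).

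The construction also gives a sharp exponent for the dependence on dimension in $\ell_1$ minimization.

\begin{corollary}\label{cor:l1}
Fix $\alpha\ge1$. Suppose a deterministic algorithm accesses a nonempty affine set in $\RR^d$ only by asking for minimizers of strictly convex quadratics over it. Suppose it always returns a point of the set whose $\ell_1$ norm is at most $\alpha$ times the minimum. Then, for all sufficiently large $d$, it makes at least $c_\alpha d^{1/3}/\log^{4/3}d$ queries in the worst case, where $c_\alpha>0$ depends only on $\alpha$.
\end{corollary}
\begin{proof}
Suppose it makes at most $N$ queries, with $d\ge CN^3\log^4(2N)$. Use Proposition~\ref{p:adversary} with $\sigma=0$, $\omega=-1$ and $\nu=1/(12\alpha)$. The output has $p_1=1$ and $Bp=0$. So \eqref{eq:output} gives $\|p\|_1\ge6\alpha T\ge2\alpha\|\bar x\|_1$, a contradiction.
\end{proof}

We next consider indefinite Hessians.

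\begin{theorem}\label{thm:nonconvex}
There are absolute constants $c,C>0$ with the following property. Let $L,\Delta>0$, $N,s\ge1$ and $d\ge CsN^3\log^4(2N)$. Then there are $g\in\RR^d$ and $b>0$ such that the following holds when $h$ is the indicator function of $[0,b]^d$. For every deterministic solver satisfying Assumption~\ref{ass:oracle} and making at most $N$ queries with $s$ right-hand sides each, there are a symmetric $H$ with $\|H\|\le L$ and valid answers for which the returned point satisfies
\begin{align*}
 \pi(p)\ge\frac{cL\Delta}{\sqrt{N\log2N}} .
\end{align*}
\end{theorem}
\begin{proof}
Use Proposition~\ref{p:adversary} with $\sigma=-1$, $\omega=1$ and $\nu=10^{-5}$, and set
\begin{align*}
 g=\tfrac12\mathbf 1-e_1,\qquad b=1,\qquad\Delta=7\sqrt T,\qquad L=450,\qquad\epsilon=\nu/\Delta .
\end{align*}
By rescaling, it suffices to prove $\pi(p)\ge1/8$. Suppose this fails, and let $x:=p^+$. By \eqref{eq:resid}, there is a vector
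\begin{align*}
 r=g+Ex-B^\top Bx+w+tx\quad\text{with}\quad\|r\|<1/4 .
\end{align*}
Here $w$ is normal to the box at $x$, $t\ge0$, and $t=0$ unless $\|x\|=\Delta$.

Write $B=B_0+B_1$, where $B_0$ has rows $e_{i_j}+e_{i_{j-1}}$. Then $\|B_1\|\le23$, and every entry of $B_1$ is at most $5\nu/T$ in absolute value. Since $x\in[0,1]^d$ and $\|x\|\le\Delta$,
\begin{align*}
 \|B_0x\|^2\le4T,\qquad\|B_1x\|^2\le23\Delta\cdot5\nu\|x\|_1/\sqrt T\le\|x\|_1/16 .
\end{align*}
Using $w^\top x\ge0$ and $\|x\|^2\le\|x\|_1$, we obtain
\begin{align*}
 \tfrac18(1+\|x\|_1)\ge r^\top x\ge\tfrac12\|x\|_1-1-8T-\tfrac18\|x\|_1 .
\end{align*}
Hence $\|x\|_1\le36T$. It follows that $\|x\|\le6\sqrt T<\Delta$, so $t=0$.

We now have $\|B_1x\|_\infty\le180\nu$ and $\|Bx\|_\infty\le3$. Therefore
\begin{align*}
 \|Ex-B_0^\top B_1x-B_1^\top Bx\|_\infty\le\nu+360\nu+15\nu<1/8 .
\end{align*}
Consequently, $r_{i_0}\le w_{i_0}-3/8$ and $r_{i_j}\le w_{i_j}+5/8-x_{i_{j-1}}$ for $j\ge1$. Also, $w_i\le0$ whenever $x_i<1$. Since $\|r\|<1/4$, induction gives $x_{i_j}=1$ for every $j$. Thus $f_T^\top x\ge1-\nu\Delta/T>1/2$. This contradicts $f_T^\top p=0$ and $\|x-p\|<1/(8L)$.
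\end{proof}

By Proposition~\ref{p:upper}(iii), this bound is sharp up to the logarithm.

\section{Randomized Solvers}\label{sec:rand}

The matrices above have a few unusually large columns, which products with random vectors would expose. For randomized solvers we spread each link over many coordinates and hide it in Gaussian noise.

\subsection{A Random Subproblem}

In this section $d\to\infty$, and constants in $O(\cdot)$ are absolute. Set
\begin{align}\label{eq:params}
 T=\lfloor d^{1/2000}\rfloor+3,\qquad n=T^{10},\qquad\mu=n^{10},\qquad k=T^2\mu .
\end{align}
We have not optimized these exponents. Draw the following independently. Each of $\xi_0,\dots,\xi_T$ is a sum of $k$ independent, uniformly chosen coordinate vectors of $\RR^d$. The vectors $w_1,\dots,w_T$ have law $\mathcal N(0,I_n/n)$. The matrix $\Gamma\in\RR^{n\times d}$ has independent standard Gaussian entries. With $w_0=w_{T+1}=0$ and $c_j:=T^3(w_j-w_{j+1})$, define
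\begin{align*}
 M:=T^3\sum_{j=1}^Tw_j(\xi_j-\xi_{j-1})^\top=\sum_{j=0}^Tc_j\xi_j^\top,\qquad B:=M+\Gamma .
\end{align*}
The subproblem is given by
\begin{align}\label{eq:random}
 H=B^\top B+\mu I,\qquad g=-2T\xi_0,\qquad h=\|\cdot\|_1,\qquad\Delta=1 .
\end{align}

With probability $1-o(1)$, all chosen coordinates are distinct and the singular values of $[w_1\cdots w_T]$ lie in $[3/4,5/4]$. We call this event \emph{regular}. On it, $\|c_j\|\le3T^3$ and $\|M\|^2\le9T^6k\le n\mu$.

\begin{lemma}\label{lem:landscape}
With probability $1-o(1)$, we have $m^*\le2-T$, and $m(p)\ge-1$ for every $p$ with $|\xi_T^\top p|\le1/(4T)$.
\end{lemma}
\begin{proof}
Assume the regular event, and let $\bar x:=k^{-1}\sum_j\xi_j$. Then $M\bar x=0$, $\xi_0^\top\bar x=1$, $\|\bar x\|_1=T+1$ and $\|\bar x\|^2=(T+1)/k\le1$. With probability $1-o(1)$, we have $\|\Gamma\bar x\|^2\le2n\|\bar x\|^2$, and hence $m(\bar x)\le-2T+(T+1)+1$.

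Choose $z$, independently of $\Gamma$, with $\|z\|^2\le2T$ and $w_j^\top z=1$ for $j=1,\dots,T$. With probability $1-o(1)$, we have $\|\Gamma^\top z\|_\infty\le2\|z\|\sqrt{\log d}\le T^2/2$. For every $p$,
\[
 T^3(\xi_0-\xi_T)^\top p=z^\top\Gamma p-z^\top Bp .
\]
It follows that
\[
 m(p)\ge-2T|\xi_T^\top p|-2T^{-2}\|z\|\|Bp\|+\tfrac12\|Bp\|^2\ge-2T|\xi_T^\top p|-4T^{-3}.\qedhere
\]
\end{proof}

\subsection{The Information in One Solve}

For $R\succeq0$, we say that a matrix $M'$ is \emph{$\delta$-small for $(R,q_0)$} if
\begin{align*}
 \|M'q_0\|\le\delta\|q_0\|\qquad\text{and}\qquad\|M'R^{1/2}\|\le\delta\sqrt{1+\tr R}.
\end{align*}
The next lemma considers an exact solve involving a Gaussian matrix whose mean is small in this sense. Up to a small error in distribution, the solve reveals one combination of the rows, in a uniformly random direction, and leaves the remaining block Gaussian.

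\begin{lemma}\label{lem:solve}
Let $X$ be a matrix with $n'\in[2,n]$ rows, independent Gaussian entries of variance one, and mean $M'$. Suppose $0\preceq R\preceq I/\mu$, $\|q_0\|=1$, and $M'$ is $\mu^{-1/2}$-small for $(R,q_0)$. Independently draw a uniform unit vector $a\in\RR^{n'}$, a chi variable $\chi$ with $n'$ degrees of freedom, a standard Gaussian vector $\eta$, and a standard Gaussian matrix $\Gamma'$. Set
\begin{gather}
 y=\chi q_0+P_{q_0}^\perp(M'^\top a+\eta),\qquad r=\frac\chi{1+y^\top Ry},\qquad q=q_0-rRy,\label{eq:ideal}\\
 \widetilde X=ay^\top+P_a^\perp(M'+\Gamma')P_q^\perp .\nonumber
\end{gather}
Then the laws of $X$ and $\widetilde X$ are within $O(1/n)$ in total variation.
\end{lemma}
\begin{proof}
Note that $y^\top q=r>0$, so $\hat q:=q/\|q\|$ is defined.

\emph{A lower bound on the density.} Let $J_X:=I+XRX^\top$, and let $\gamma_\epsilon$ be the density of $\mathcal N(0,\epsilon^2I_{n'})$. For every bounded continuous $\phi\ge0$, an affine change of variables gives
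\begin{align}\label{eq:KR}
 \EE\phi(X)=\int_{\RR^{n'}}\EE\bigl[\phi(X)\det(J_X)\,\gamma_\epsilon(J_X\alpha-Xq_0)\bigr]\,d\alpha .
\end{align}
We let $\epsilon\to0$, as in the Kac--Rice formula \cite{AW}. Use polar coordinates $\alpha=ra$, and write $y=X^\top a$, $\chi=y^\top q_0$ and $q=q_0-rRy$. Then
\[
 J_X\alpha-Xq_0=\bigl(r(1+y^\top Ry)-\chi\bigr)a-P_a^\perp Xq .
\]
Fix $a$ and $y$ with $\chi>0$. The radial integral concentrates at $r=\chi/(1+y^\top Ry)$ and contributes the factor $\chi^{n'-1}/(1+y^\top Ry)^{n'}$. The matrix $P_a^\perp X$ is independent of $y$. Its integral concentrates on $P_a^\perp Xq=0$ and contributes the Gaussian density
\[
 (2\pi\|q\|^2)^{-(n'-1)/2}\exp\bigl(-\|P_a^\perp M'\hat q\|^2/2\bigr).
\]
The component $\chi$ of $y$ has law $\mathcal N(b,1)$, where $b:=a^\top M'q_0$. Moreover, $(2\pi)^{-n'/2}\chi^{n'-1}e^{-\chi^2/2}\,d\chi\,da$ is the law of $(\chi,a)$ in the statement. Applying Fatou's lemma to \eqref{eq:KR} therefore gives $\EE\phi(X)\ge\EE[\phi(\widetilde X)\Lambda]$, where
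\begin{align*}
 \Lambda=\exp\bigl(\chi b-\tfrac12b^2-\tfrac12\|P_a^\perp M'\hat q\|^2\bigr)\,\|q\|^{1-n'}\,\frac{\det J_{\widetilde X}}{(1+y^\top Ry)^{n'}} .
\end{align*}
So the total variation distance is at most $\EE\max\{1-\Lambda,0\}$.

\emph{The ratio is close to one.} Set $\kappa:=\mu^{-1/2}=n^{-5}$ and $\tau:=1+\tr R$. The matrix $Z:=a\eta^\top+P_a^\perp\Gamma'$ is standard Gaussian, so
\[
 \EE\|J_Z-\tau I\|_F^2\le2n^2\|R\|_F^2\le2n^2\kappa^2\tau .
\]
Also, $\Gamma'$ is independent of $q$. By Markov's inequality, with probability $1-O(1/n)$,
\begin{align*}
 \|J_Z-\tau I\|\le n^{-3}\tau\qquad\text{and}\qquad\chi,\ |\eta^\top q_0|,\ \|\Gamma'\hat q\|\le n .
\end{align*}
Assume these bounds. Then $\|R^{1/2}(y-\eta)\|=O(n\kappa\sqrt\tau)$. Since $\eta=Z^\top a$, this implies $1+y^\top Ry=\tau(1+O(n^{-3}))$. Therefore
\begin{align*}
 \|q-q_0\|\le r\kappa\|R^{1/2}y\|=O(n\kappa),\qquad\|M'q\|\le\kappa+r\kappa\sqrt\tau\,\|R^{1/2}y\|=O(n\kappa).
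\end{align*}
Finally,
\[
 \widetilde X-Z=a(y-\eta)^\top+P_a^\perp M'-P_a^\perp(M'+\Gamma')\hat q\hat q^\top ,
\]
so $\|(\widetilde X-Z)R^{1/2}\|=O(n\kappa\sqrt\tau)$. Hence $\|J_{\widetilde X}-\tau I\|=O(n^{-3}\tau)$. Each of the three factors in $\Lambda$ is thus $1+O(n^{-2})$, which proves the result.
\end{proof}

We also need smallness to persist when one more row becomes known.

\begin{lemma}\label{lem:row}
Let $0\preceq R^\circ\preceq I/\mu$, and suppose $M'$ is $\delta$-small for $(R^\circ,q^\circ)$. Let $y=\bar y+\eta$, where $\|\bar y\|^2\le n\mu$ and $\eta$ is standard Gaussian. Define
\begin{align}\label{eq:SM}
 R=R^\circ-\frac{R^\circ yy^\top R^\circ}{1+y^\top R^\circ y},\qquad q_0=q^\circ-\frac{y^\top q^\circ}{1+y^\top R^\circ y}R^\circ y .
\end{align}
Then, with probability $1-O(1/n)$, the matrix $M'$ is $\mu\delta$-small for $(R,q_0)$.
\end{lemma}
\begin{proof}
Let $\tau:=1+\tr R^\circ$. We have $0\preceq R\preceq R^\circ$ and $1+\tr R\ge\tau-1/\mu\ge\tau/2$. This gives the required bound on $M'R^{1/2}$.

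The variable $\eta^\top R^\circ y$ has mean $\tau-1$ and variance at most $(2\tau+n)/\mu$. Also, $\bar y^\top R^\circ\bar y\le n$. By the Chebyshev and Markov inequalities, with probability $1-O(1/n)$,
\begin{align*}
 1+\eta^\top R^\circ y\ge\tau/2,\qquad y^\top R^\circ y\le4n\tau,\qquad|\eta^\top q^\circ|\le\sqrt n\,\|q^\circ\| .
\end{align*}
Set $r:=y^\top q_0$, so that $q_0=q^\circ-rR^\circ y$. Then $r(1+\eta^\top R^\circ y)=\bar y^\top q_0+\eta^\top q^\circ$. Hence
\begin{align*}
 |r|\le\frac{2\sqrt n}\tau\bigl(\sqrt\mu\,\|q_0\|+\|q^\circ\|\bigr),\qquad\|q^\circ\|\le\|q_0\|+2|r|\sqrt{n\tau/\mu}.
\end{align*}
Since $4n/\sqrt\mu\le1/2$, these inequalities give $\|q^\circ\|\le10n\|q_0\|$ and $|r|\le4\sqrt{n\mu}\,\|q_0\|/\tau$. Thus
\[
 \|M'q_0\|\le\delta\|q^\circ\|+2\delta|r|\tau\sqrt n\le(10n+8n\sqrt\mu)\,\delta\|q_0\|\le\mu\delta\|q_0\|.\qedhere
\]
\end{proof}

\subsection{Worst-Case Complexity}

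\begin{theorem}\label{thm:random}
Consider a randomized solver satisfying Assumption~\ref{ass:oracle} that makes at most $d^{1/2000}$ queries, each with one right-hand side and $D\succeq0$. On the random convex subproblem \eqref{eq:random}, its output satisfies
\begin{align*}
 m(0)-m(p)\le d^{-1/2000}\,(m(0)-m^*)
\end{align*}
with probability tending to one as $d\to\infty$, uniformly over such solvers.
\end{theorem}

Here the solver may be given $L=2d$, which bounds $\|H\|$ with probability $1-o(1)$.

\begin{proof}
We may fix the solver's random seed and assume that it makes exactly $N=T-3$ queries. We compare its run with an experiment in which $B$ is revealed along directions that do not depend on the solver.

\emph{Step 1: the experiment.} Draw the $\xi_j$ and $w_j$. Maintain subspaces $U\subseteq\RR^d$ and $\cK\subseteq\RR^n$, and a matrix $\widehat B$ with columns in $\cK$. All three are initially zero. The \emph{completion} of this state is
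\[
 B=\widehat B+X,\qquad X=P_{\cK^\perp}(M+\Gamma)P_{U^\perp},
\]
with a fresh standard Gaussian matrix $\Gamma$. Its Hessian is $\widehat H+X^\top X$, where $\widehat H:=\widehat B^\top\widehat B+\mu I$. To \emph{record} a pair $(a,y)$ means to add $a$ to $\cK$ and $ay^\top$ to $\widehat B$.

In round $t$, the solver submits a query. Let $(R^\circ,q^\circ)$ be the pair \eqref{eq:Rq} for $K=\widehat H+D$. Since $D\succeq0$, we have $0\preceq R^\circ\preceq I/\mu$. We then proceed as follows, using a fresh standard Gaussian vector $\eta$ each time.
\begin{enumerate}[(a)]
\item Let $a$ be the unit vector along $P_{\cK^\perp}w_t$. Draw $Y=M^\top a+\eta$ and record $(a,P_{U^\perp}Y)$. By the Sherman--Morrison formula, the pair \eqref{eq:Rq} becomes the pair $(R,q_0)$ in \eqref{eq:SM}.
\item Choose a uniform unit vector $a\in\cK^\perp$ and draw $Y=M^\top a+\eta$. If $q_0=0$, record $(a,P_{U^\perp}Y)$. Otherwise, draw an independent chi variable $\chi$ with $\dim\cK^\perp$ degrees of freedom, and record $(a,\ \chi q_0/\|q_0\|+P_{q_0}^\perp P_{U^\perp}Y)$.
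\item Answer the query using the updated matrix $\widehat H$, and add the returned vector $u$ to $U$.
\end{enumerate}
Every completion has $XU=\{0\}$, and every recorded $y$ is orthogonal to the current $U$. So all answers given so far are correct for the completion.

We call the collection of $\xi_0$ and all directions $a$, vectors $Y$ and variables $\chi$ drawn so far the \emph{history}. It determines the state and the solver's next action. The directions used before round $t$ depend only on $w_1,\dots,w_{t-1}$ and independent uniform choices.

\emph{Step 2: later links remain hidden.} The directions used before round $j$ are independent of $c_j$. Hence the sum of $(a^\top c_j)^2$ over these directions has expectation at most $4T^7/n=4T^{-3}$. With probability $1-o(1)$, this sum is at most one for every $j=1,\dots,T$. Condition on vectors $w_j$ and directions with this property.

Let $\mathcal I$ be any set of at most $\sqrt d$ coordinates determined by the history before round $t$, where $t\le N+1$. Let $i$ be one of the random coordinates in $\xi_j$, with $j\ge t$. Its contribution to each vector $Y$ is $(a^\top c_j)e_i$. If we delete this contribution, the history becomes independent of $i$, and so $i\in\mathcal I$ has probability at most $d^{-1/2}$. Restoring the contribution is a Gaussian shift of total norm at most one. The corresponding likelihood ratio has second moment at most $e$. By the Cauchy--Schwarz inequality,
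\begin{align}\label{eq:hidden}
 \Pr(i\in\mathcal I)\le\sqrt e\,d^{-1/4}.
\end{align}

For $t\le N$, take
\[
 \mathcal I=\bigl\{i:\ (q_i^\circ)^2>2\|q^\circ\|^2/\sqrt d\ \text{ or }\ R^\circ_{ii}>2\tr R^\circ/\sqrt d\bigr\}.
\]
For $t=N+1$, take $\mathcal I=\{i:p_i^2>1/\sqrt d\}$, where $p$ is the output. By \eqref{eq:params}, $T^2kd^{-1/4}\to0$. A union bound in \eqref{eq:hidden} shows that, with probability $1-o(1)$, the set for each $t$ misses the supports of all $\xi_j$ with $j\ge t$. On this event,
\begin{align}\label{eq:final}
 |\xi_T^\top p|\le kd^{-1/4}\le1/(4T).
\end{align}

After part (a) of round $t$, the space $\cK$ contains $w_1,\dots,w_t$. Hence the mean $M':=P_{\cK^\perp}MP_{U^\perp}$ of the unrevealed block involves only the $\xi_j$ with $j\ge t$. On the event just described and the regular event, $M'$ is therefore $\delta$-small for $(R^\circ,q^\circ)$, with
\[
 \delta=5T^4kd^{-1/4}\le\mu^{-3/2}
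\]
for large $d$. The matrix $M'$ does not depend on the noise drawn in part (a), so Lemma~\ref{lem:row} applies on $U^\perp$. Since $N/n\to0$, we conclude that, with probability $1-o(1)$, the matrix $M'$ is $\mu^{-1/2}$-small for $(R,q_0)$ in every round.

\emph{Step 3: comparison with the true run.} Let $\mathsf P_t$ be the joint law of the $\xi_j$, the $w_j$ and the completion after $t$ rounds. Then $\mathsf P_0$ is the law used in \eqref{eq:random}.

Part (a) reveals one row of the remaining Gaussian block, in an orthonormal basis that is independent of its noise. It therefore leaves this joint law unchanged. The same is true of part (b) when $q_0=0$, and in that case part (c) does not enlarge $U$.

Suppose $q_0\ne0$. By Proposition~\ref{p:update}, part (c) enlarges $U$ by the vector $q$ in \eqref{eq:ideal}, with $q_0$ normalized. So parts (b) and (c) replace the block $X:U^\perp\to\cK^\perp$ by the matrix $\widetilde X$ of Lemma~\ref{lem:solve}. Whenever $M'$ is $\mu^{-1/2}$-small for $(R,q_0)$, this changes the conditional law by $O(1/n)$.

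Stop the experiment just before part (b) if smallness ever fails, and complete the state at that point. The law of this stopped completion is within $O(N/n)$ of $\mathsf P_0$. By Step 2, it is also within $o(1)$ of $\mathsf P_N$. Hence $\mathsf P_0$ and $\mathsf P_N$ are within $o(1)$ in total variation.

When the solver runs on the final completion, it returns the same point as in the experiment. Thus \eqref{eq:final} also holds with probability $1-o(1)$ under $\mathsf P_0$. Lemma~\ref{lem:landscape} now gives $m(0)-m(p)\le1$ and $m(0)-m^*\ge T-2\ge d^{1/2000}$.
\end{proof}

\section{Conclusion and Future Work}

We considered solvers for the nonsmooth trust-region subproblem that access the Hessian only through products and linear solves. In dimension at least of order $N^3\log^4N$, deterministic solvers making $N$ such calls improve on the worst-case rates of proximal gradient methods by at most logarithmic factors. This holds for convex $\ell_1$-regularized models, where the comparison is with the accelerated method, and for nonconvex bound-constrained models. Randomized solvers that add convex quadratics still need polynomially many solves in the dimension.

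Three questions remain open. The first is whether the logarithms in Section~\ref{sec:det} can be removed. The second is whether the sharp deterministic exponents also hold for randomized solvers. The third concerns high accuracy, where the number of solves lies between roughly $d^{1/3}$, as shown here for deterministic methods, and the $\sqrt d$ of interior-point methods.

\end{document}
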